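# AN ERROR-CORRECTING METHOD FOR COMPUTING THE CANONICAL POLYADIC DECOMPOSITION FROM A FEW SLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a tensor with $K$ slices that is the sum of an $R$-term Canonical Polyadic Decomposition (CPD) and an unknown error of rank at most $s$ in every slice. The errors may have any magnitude and may depend on the decomposition. The first two factor matrices are arbitrary matrices of rank at least $R-s$, and the $m$th Khatri-Rao power of the third has full column rank. First we present a randomized algebraic method that, in exact arithmetic, finds all but $O(K^3ms)$ columns of the third factor matrix exactly, and the other two factor matrices up to errors of rank $O(K^3ms)$. Its cost is polynomial for fixed $K$. For fixed $K\ge3$ and a generic third factor matrix, it therefore recovers most columns of that matrix for $s$ up to a small constant times $R^{(K-2)/(K-1)}$. Next, we show that no method can improve this order. Finally, we explain how a partial Hermitian symmetry raises the exponent.

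**Key words.** tensor, canonical polyadic decomposition, simultaneous generalized Schur decomposition, joint eigenvalues, low-rank errors, breakdown point.

## 1. Introduction

The Simultaneous Generalized Schur Decomposition (SGSD) was used for blind source separation in [18] and developed into a general method for the Canonical Polyadic Decomposition (CPD) in [5]. Sørensen, De Lathauwer, Comon, Icart and Deneire [16] made the link between the two decompositions precise. They gave SGSD methods that need only two factor matrices of full column rank, a condition they regard as necessary for the approach.

Under that condition, and if the third factor matrix has no proportional columns, two random combinations of the slices already determine an exact CPD. The reason for using more slices is robustness. We therefore ask how much damage $K$ slices can absorb that two cannot, and whether an efficient method can take advantage of it.

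Errors of small norm have been studied in [4, 8]. Here the errors have small rank and arbitrary norm. Examples are unmodelled terms, interference that changes from slice to slice, and wrong or missing entries in a few rows and columns of each slice. A failure of the full column rank condition is an error of the same kind.

Existing results cover parts of this situation. Robust iterative fitting was proposed in [19]. Sparse errors can be removed from orthogonal decompositions with incoherent factors [1]. Without errors, the methods in [9, 10] allow a rank deficiency proportional to $R$, under conditions on all three factor matrices that hold generically. Sivan [15] recently gave a polynomial-time method under Kruskal's condition [11] and its generalization by Lovitz and Petrov [12]. With $K$ slices, those two conditions limit the total rank deficiency of the first two factor matrices to $K-2$. To our knowledge, no polynomial-time method was known to tolerate arbitrarily placed errors of growing rank in a fixed number of slices.

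We present such a method (Theorem 5.2). Let the third factor matrix be generic and let every slice carry an error of rank at most $s$. Then all but $O(K^4R^{1/(K-1)}s)$ of its $R$ columns are found exactly. Conversely, once $s\ge\lceil R^{1/(K-1)}\rceil^{K-2}$, no method can guarantee even one column (Proposition 6.1). Thus two slices break down at rank one, three at rank of order $R^{1/2}$, and four at rank of order $R^{2/3}$. For every fixed $K$ the optimal order is reached in polynomial time. With about $\ln R/\ln\ln R$ slices, the method remains polynomial and tolerates errors of rank of order $R/\ln^5R$.

The method has two main steps. The first evaluates all polynomials of a given degree in the corrupted matrices, with an error whose rank is only linear in the degree. It shares the error among many simultaneous evaluations, in the spirit of amortized branching programs [14]. The second step uses the failure of this evaluation to be multiplicative to construct a Hankel matrix whose kernel gives exact equations for most columns. Reading equations from a Hankel kernel is the idea of Prony's and Sylvester's methods, see [2].

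The rest of this section fixes the notation and the model. Section 2 reduces the task to a joint eigenvalue problem. Sections 3 and 4 contain the two main steps, and section 5 completes the method. Optimality is proved in section 6. Section 7 treats Hermitian symmetry and higher orders, and section 8 concludes.

### 1.1. Notation

The transpose, conjugate and conjugate transpose are written $(\cdot)^T$, $(\cdot)^*$ and $(\cdot)^H$. The Kronecker product is $\otimes$, and $C^{\odot m}$ is the $m$-fold columnwise Kronecker (Khatri-Rao) power of $C$. The $r$th column of $C$ is $c_r$, and $D_k(C)$ is the diagonal matrix formed from its $k$th row. We write $\Pi_n$ for the complex polynomials $f=\sum_\gamma f_\gamma x^\gamma$ of total degree at most $n$ in $d=K-1$ variables. All constants hidden in $O(\cdot)$ are absolute.

We write $U\approx_aU'$ when $\operatorname{rank}(U-U')\le a$. Three elementary facts are used throughout.

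- If $U\approx_aU'$ and $V\approx_bV'$, then $UV\approx_{a+b}U'V'$.
- If $U\approx_aU'$ and both are nonsingular, then $U^{-1}\approx_aU'^{-1}$.
- From a square matrix $U$ of nullity $a$, Gaussian elimination yields a nonsingular $U'\approx_aU$. We call it a *nonsingular completion* of $U$.

### 1.2. CPD with low-rank errors

Let $K,R\ge2$. We are given a tensor $\mathcal X\in\mathbb C^{I_1\times I_2\times K}$ with slices

$$X_k=A\,D_k(C)\,B^T+E_k,\qquad k\in\{1,\dots,K\},\tag{1.1}$$

where $A\in\mathbb C^{I_1\times R}$, $B\in\mathbb C^{I_2\times R}$ and $C\in\mathbb C^{K\times R}$. The working assumptions are

$$\operatorname{rank}E_k\le s\ \text{ for all }k,\qquad \operatorname{rank}A\ge R-s,\qquad \operatorname{rank}B\ge R-s,\tag{1.2}$$

$$C^{\odot m}\ \text{has full column rank}.\tag{1.3}$$

The numbers $R$ and $m\ge1$ are known, but $s$ need not be. We do not require $R$ to be the minimal number of terms. Any $C$ with nonzero, pairwise non-proportional columns satisfies (1.3) with $m=R-1$, so we always take $m<R$.

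Usually $m$ is much smaller. Put $\nu=\lceil R^{1/d}\rceil$ and let $\Theta$ consist of the first $R$ elements of $\{0,\dots,\nu-1\}^d$ in lexicographic order. We say that $C$ is in *general position* if each $c_r$ is a nonzero multiple of a vector $(y_r,1)$, $y_r\in\mathbb C^d$, and the Vandermonde matrix

$$U=\big[y_r^{\alpha}\big]_{1\le r\le R,\ \alpha\in\Theta}\tag{1.4}$$

is nonsingular. Distinct monomials are linearly independent, so this holds outside the zero set of a nonzero polynomial. General position implies (1.3) with $m=d(\nu-1)<dR^{1/d}$.

Complete recovery is impossible under (1.2). The errors can cancel any $s$ terms. They can also imitate a rank-$s$ change of $A$ or $B$, which may alter every column. Hence we aim at most columns of $C$, and at $A$ and $B$ up to errors of low rank.

As in [15], we count exact operations. These are field operations, zero tests, random draws and the computation of the roots of a univariate polynomial. A *random* element of a vector space is a combination of a basis with fresh independent Gaussian coefficients. With probability one, a matrix that depends polynomially on such an element attains its maximal rank there.

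### 1.3. SGSD

For $I_1,I_2\ge R$, an SGSD consists of unitary matrices $Q$ and $Z$ such that every $Q^HX_kZ^*$ is upper triangular and vanishes outside its leading $R\times R$ block. When $s=0$, the diagonals of these blocks form $C$, up to permutation and scaling of its columns [16, Proposition 2.2]. When $s>0$, an exact SGSD need not exist, and errors of large norm dominate a least-squares fit.

## 2. Reduction to a joint eigenvalue problem

Draw random matrices $P_1\in\mathbb C^{R\times I_1}$, $P_2\in\mathbb C^{R\times I_2}$ and $P_3\in\mathbb C^{K\times K}$, and number the rows of $P_3$ from $0$ to $d$. With probability one, $P_3$ is nonsingular and $P_3C$ has no zero entry. After rescaling the columns of $B$ and $C$, we may write $P_3c_r=(1,z_r)$ with $z_r\in\mathbb C^d$. Let $\Sigma=\{z_1,\dots,z_R\}$. Condition (1.3) says that

$$\text{the polynomials in }\Pi_m\text{ take arbitrary values at }z_1,\dots,z_R.\tag{2.1}$$

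Let $\Lambda_0=I$, and for $k\ge1$ let $\Lambda_k$ be the diagonal matrix of the $k$th coordinates of $z_1,\dots,z_R$. The mixed slices satisfy

$$\bar X_k:=\sum_l(P_3)_{kl}X_l\ \approx_{Ks}\ A\Lambda_kB^T.$$

With probability one, $P_1A$ and $P_2B$ have rank at least $R-s$. So there are nonsingular matrices $A_0\approx_sP_1A$ and $B_0\approx_sP_2B$, and

$$P_1\bar X_kP_2^T\approx_{(K+2)s}A_0\Lambda_kB_0^T.$$

The right-hand side is nonsingular, so the left-hand side has nullity at most $(K+2)s$. We compute a nonsingular completion $Y_k$ of the left-hand side and obtain $Y_k\approx_{2(K+2)s}A_0\Lambda_kB_0^T$.

For a polynomial $f$, define the unknown matrix

$$\Phi(f)=A_0\operatorname{diag}\big(f(z_1),\dots,f(z_R)\big)A_0^{-1}.$$

The known matrices $M_k=Y_kY_0^{-1}$ satisfy

$$M_k\approx_{s_1}\Phi(x_k),\qquad s_1=4(K+2)s,\qquad k\in\{1,\dots,d\},\tag{2.2}$$

and both sides are nonsingular. We must find the joint eigenvalues $z_r$ of the commuting matrices $\Phi(x_k)$ from the matrices $M_k$, which need not commute.

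## 3. Evaluation of polynomials in the corrupted matrices

We want to approximate $\Phi(f)$ for all $f\in\Pi_n$. Put $M^\alpha=M_1^{\alpha_1}\cdots M_d^{\alpha_d}$ and $|\alpha|=\sum_k\alpha_k$. By (2.2),

$$M^\alpha\approx_{|\alpha|s_1}\Phi(x^\alpha).\tag{3.1}$$

Adding these errors over all monomials of $f$ would be far too costly. The next lemma evaluates many rotated copies of $f$ at once, with an error per copy that is linear in $n$.

Let $q=dn$ and $L=q^d$, and define

$$\Omega=\{0,\dots,q-1\}^d,\qquad \Omega'=\{0,\dots,q+n-1\}^d.$$

Let $J$ be the matrix that sends the unit vector $e_{\alpha'}$, $\alpha'\in\Omega'$, to $e_{\alpha'\bmod q}$. Let $G_f=[f_{\alpha'-\alpha}]_{\alpha'\in\Omega',\alpha\in\Omega}$, where absent coefficients are zero. Let $\omega$ be a primitive $q$th root of unity and $F=[\omega^{\beta\cdot\alpha}]_{\beta,\alpha\in\Omega}$ the Fourier matrix. We can compute

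$$T(f)=(FJ\otimes I)\ \operatorname{Blockdiag}(M^{\alpha'})_{\alpha'\in\Omega'}\ (G_f\otimes I)\ \operatorname{Blockdiag}(M^{\alpha})_{\alpha\in\Omega}^{-1}\ (F^{-1}\otimes I),\tag{3.2}$$

which is linear in $f$. For $\beta\in\Omega$, define an invertible linear map $\theta_\beta$ of $\Pi_n$ by

$$(\theta_\beta f)(x)=f(\omega^{\beta_1}x_1,\dots,\omega^{\beta_d}x_d).$$

**Lemma 3.1.** *Put $\kappa_0=4d^2ns_1$. For every $f\in\Pi_n$,*

$$T(f)=\operatorname{Blockdiag}\big(\Phi(\theta_\beta f)\big)_{\beta\in\Omega}+N(f),\qquad \operatorname{rank}N(f)\le\kappa_0L.$$

*Proof.* Replace every $M^\alpha$ in (3.2) by $\Phi(x^\alpha)$. We have $|\Omega|=L$ and $|\Omega'|=(1+1/d)^dL\le3L$. The mean of $|\alpha|$ over either set is at most $dq$. By (3.1), the replacement changes the product by a matrix of rank at most $4L\,dq\,s_1=\kappa_0L$.

After the replacement, block $(\alpha',\alpha)$ of the product of the three middle factors is $f_{\alpha'-\alpha}\Phi(x^{\alpha'-\alpha})$. Since $\alpha+\gamma\in\Omega'$ whenever $\alpha\in\Omega$ and $|\gamma|\le n$, multiplication by $J\otimes I$ gives

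$$\sum_\gamma f_\gamma\,S_\gamma\otimes\Phi(x^\gamma),\qquad S_\gamma e_\alpha=e_{\alpha+\gamma\bmod q}.$$

Finally, $FS_\gamma F^{-1}=\operatorname{diag}(\omega^{\beta\cdot\gamma})_{\beta\in\Omega}$. □

The diagonal blocks of $N(f)$ may all have full rank, so we cannot simply read off a block of $T(f)$. However, the off-diagonal blocks of $N(f)$ are known. They allow us to remove most of the error from a diagonal block.

**Proposition 3.2.** *From $M_1,\dots,M_d$ we can compute, in $(RL)^{O(1)}$ operations and with probability one, a linear map $H:\Pi_n\to\mathbb C^{R\times R}$ such that*

$$H(f)\approx_\kappa\Phi(f)\quad\text{for all }f\in\Pi_n,\qquad\kappa=48d^2ns_1.\tag{3.3}$$

*Proof.* Number the blocks from $1$ to $L$. Let $N_j(f)$ be the submatrix of $N(f)$ with block rows $\le j$ and block columns $\ge j$. Let $N_j^\circ(f)$ be the submatrix with block rows $<j$ and block columns $>j$. Put

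$$\kappa_j=\max_f\operatorname{rank}N_j(f)-\max_f\operatorname{rank}N_j^\circ(f).$$

Take one $f$ at which all these maxima are attained. Let $u_j$ be the rank of the first $j$ block rows of $N(f)$, and $v_j$ the rank of its block columns $j,\dots,L$. The gain in rank from appending rows to a matrix cannot increase when columns are deleted, and likewise with rows and columns exchanged. Hence $\kappa_j\le(u_j-u_{j-1})+(v_j-v_{j+1})$. Summation and Lemma 3.1 give

$$\sum_{j=1}^L\kappa_j\le2\kappa_0L.\tag{3.4}$$

We next construct one candidate for each $j$. Draw a random $f_0\in\Pi_n$. The matrix $N_j^\circ(f_0)$ is a submatrix of $T(f_0)$, so it is known. Select in it a nonsingular submatrix of maximal order, possibly empty. Adjoin block row $j$ and block column $j$ to the selected rows and columns. The corresponding submatrix of $T(f)$ is

$$\widetilde T(f)=\begin{bmatrix}T_{11}(f)&T_{12}(f)\\T_{21}(f)&T_{22}(f)\end{bmatrix},$$

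where $T_{22}(f)$ is the $j$th diagonal block. Subtracting $\Phi(\theta_jf)$ from $T_{22}(f)$ turns $\widetilde T(f)$ into a submatrix of $N_j(f)$. The order of $T_{11}$ is the maximal rank of $N_j^\circ$. The rank formula for Schur complements therefore shows that, for all $f$ near $f_0$,

$$T_{22}(f)-T_{21}(f)T_{11}(f)^{-1}T_{12}(f)\ \approx_{\kappa_j}\ \Phi(\theta_jf).\tag{3.5}$$

We differentiate at $f_0$ in the direction $f$. The left-hand side gives the computable linear map

$$H_j'(f)=\begin{bmatrix}-T_{21}(f_0)T_{11}(f_0)^{-1}&I\end{bmatrix}\ \widetilde T(f)\ \begin{bmatrix}-T_{11}(f_0)^{-1}T_{12}(f_0)\\I\end{bmatrix},$$

and the right-hand side gives $\Phi(\theta_jf)$. The difference quotients of the error in (3.5) have rank at most $2\kappa_j$, and so has their limit. Thus $H_j(f):=H_j'(\theta_j^{-1}f)$ satisfies $H_j(f)\approx_{2\kappa_j}\Phi(f)$ for all $f\in\Pi_n$.

It remains to choose a good candidate. On linear maps, consider the metric

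$$\operatorname{dist}(H,H')=\max_f\operatorname{rank}\big(H(f)-H'(f)\big).$$

For two known maps it is evaluated at a random $f$. Let $H$ be the candidate whose mean distance to all $L$ candidates is smallest. By (3.4), the mean distance from $\Phi$ to the candidates is at most $4\kappa_0$. So some candidate is within $4\kappa_0$ of $\Phi$, and its mean distance to the candidates is at most $8\kappa_0$. The latter bound then holds for $H$ too. Averaging the triangle inequality gives $\operatorname{dist}(H,\Phi)\le8\kappa_0+4\kappa_0=\kappa$. □

## 4. Computation of the third factor matrix

From now on

$$a=2m+1,\qquad n=3a,$$

and $H$ is the map of Proposition 3.2, so that $\kappa=O(K^3ms)$. In subsection 4.1 we find polynomial equations that most points of $\Sigma$ satisfy exactly. In subsection 4.2 we solve them.

### 4.1. Construction of the equations

We need the following lemma. Part (i) goes back to Flanders [6]. Part (ii) is the next term of the same expansion. Expansions of this kind are used to compare notions of tensor rank in [3, 13].

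**Lemma 4.1.**

(i) *Let the matrix $N(f)$ be linear in $f$ and have maximal rank at $f_1$. If $w^TN(f_1)=0$ and $N(f_1)v=0$, then $w^TN(f)v=0$ for all $f$.*

(ii) *Let the matrix $\Delta(f,g)$ be bilinear in $(f,g)$ and have maximal rank $\rho$ at $(f_1,g_1)$. If $w^T\Delta(f_1,g_1)=0$ and $\Delta(f_1,g_1)v=0$, then the bilinear form $(f,g)\mapsto w^T\Delta(f,g)v$ has rank at most $2\rho$.*

*Proof.* Change the row and column bases so that the matrix at the base point is $\left[\begin{smallmatrix}I&0\\0&0\end{smallmatrix}\right]$. Then $w$ and $v$ are supported in the second block. Near the base point the rank cannot grow, so the blocks satisfy

$$(\cdot)_{22}=(\cdot)_{21}(\cdot)_{11}^{-1}(\cdot)_{12}.$$

For (i), evaluate at $f_1+\epsilon f$. The right-hand side vanishes to second order in $\epsilon$, so $N_{22}(f)=0$.

For (ii), evaluate at $(f_1+\epsilon f,\ g_1+\eta g)$ and compare the coefficients of $\epsilon\eta$:

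$$\Delta_{22}(f,g)=\Delta_{21}(f,g_1)\Delta_{12}(f_1,g)+\Delta_{21}(f_1,g)\Delta_{12}(f,g_1).$$

After multiplication by $w$ and $v$, each term pairs a vector of length $\rho$ that is linear in $f$ with one that is linear in $g$. Each term is therefore a bilinear form of rank at most $\rho$. □

The map $\Phi$ is multiplicative. By (3.3), the known matrices

$$\Delta(f,g)=H(f)H(g)-H(fg),\qquad f\in\Pi_a,\quad g\in\Pi_{2a},\tag{4.1}$$

have rank at most $3\kappa$. Draw a random pair $(f_1,g_1)$ and put

$$W=\{w:\ w^T\Delta(f_1,g_1)=0\},\qquad V=\{v:\ \Delta(f_1,g_1)v=0\}.$$

Both spaces have codimension at most $3\kappa$. Draw random vectors $w_0\in W$ and $v_0\in V$, and compute the Hankel kernel

$$\mathcal N=\big\{f\in\Pi_a:\ w_0^TH(fg)v_0=0\ \text{ for all }g\in\Pi_{2a}\big\}.\tag{4.2}$$

**Proposition 4.2.** *With probability one, $\mathcal N$ has codimension at most $R+6\kappa$ in $\Pi_a$, and at least $R-7\kappa$ points of $\Sigma$ are common zeros of $\mathcal N$.*

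*Proof.* We have

$$w_0^TH(fg)v_0=\big(w_0^TH(f)\big)\big(H(g)v_0\big)-w_0^T\Delta(f,g)v_0.$$

The first bilinear form on the right has rank at most $R$. The second has rank at most $6\kappa$ by Lemma 4.1(ii). This proves the bound on the codimension.

Now fix $f\in\mathcal N$, $w\in W$ and $v\in V$, and define

$$\lambda_\epsilon(h)=(w_0+\epsilon w)^TH(h)(v_0+\epsilon v),\qquad h\in\Pi_n.$$

With probability one, the rank of the bilinear form in (4.2) is maximal over all choices of $(w_0,v_0)\in W\times V$. Hence the form $(h,g)\mapsto\lambda_\epsilon(hg)$ on $\Pi_a\times\Pi_{2a}$ has constant rank for small $\epsilon$, and its kernel varies analytically. So there is an analytic family $h_\epsilon\in\Pi_a$ with $h_0=f$ and $\lambda_\epsilon(h_\epsilon g)=0$ for all $g\in\Pi_{2a}$. Since

$$f^3-(f-h_\epsilon)^3=h_\epsilon\big(3f^2-3fh_\epsilon+h_\epsilon^2\big),$$

it follows that

$$\lambda_\epsilon(f^3)=\lambda_\epsilon\big((f-h_\epsilon)^3\big).$$

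The right-hand side vanishes to third order at $\epsilon=0$. The left-hand side is a polynomial of degree at most two in $\epsilon$, so it is identically zero. Its coefficient of $\epsilon^2$ is $w^TH(f^3)v$.

Thus $w^TH(f^3)v=0$ for all $w\in W$ and $v\in V$, which gives $\operatorname{rank}H(f^3)\le6\kappa$. By (3.3), $\operatorname{rank}\Phi(f^3)\le7\kappa$. In other words, every $f\in\mathcal N$ is nonzero at no more than $7\kappa$ points of $\Sigma$. A generic $f\in\mathcal N$ is nonzero at every point of $\Sigma$ that is not a common zero, and the claim follows. □

### 4.2. Solution of the equations

The zero set of $\mathcal N$ may contain false points and components of positive dimension. Call a common zero *simple* if the gradients of the elements of $\mathcal N$ at that point span $\mathbb C^d$. Simple zeros are isolated, so there are finitely many. We compute them with the following known result. It is [7, Theorem 1], applied on the open set where the Jacobian determinant is nonzero.

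**Theorem 4.3** (Giusti, Lecerf and Salvy [7]). *Let $p_1,\dots,p_d\in\Pi_a$ have a common zero with nonsingular Jacobian. Then all such zeros can be found, with probability one, using $(da)^{O(d)}$ operations and the roots of one univariate polynomial of degree at most $a^d$.*

**Proposition 4.4.** *Assume that $33\kappa<R$. From $\mathcal N$ we can compute, in $(da)^{O(d)}$ operations and with probability one, a set $\hat\Sigma$ of $R$ points such that $\Pi_m$ takes arbitrary values on $\hat\Sigma$ and*

$$|\hat\Sigma\cap\Sigma|\ge R-33\kappa.$$

*Proof.* Let $\Sigma_0\subseteq\Sigma$ consist of the common zeros of $\mathcal N$ in $\Sigma$, and let $\Sigma_1\subseteq\Sigma_0$ consist of the simple ones. By Proposition 4.2,

$$\operatorname{codim}\mathcal N-|\Sigma_0|\le13\kappa.\tag{4.3}$$

By (2.1), there are $\ell_r\in\Pi_m$ with $\ell_r(z_p)=\delta_{rp}$. Products of the $\ell_r^2$ with affine functions show that $\Pi_a$ takes arbitrary values and gradients on $\Sigma$. At each point of $\Sigma_0\setminus\Sigma_1$, some nonzero directional derivative annihilates $\mathcal N$. These derivatives and the evaluations on $\Sigma_0$ are linearly independent functionals on $\Pi_a$. So (4.3) gives $|\Sigma_0\setminus\Sigma_1|\le13\kappa$, and

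$$|\Sigma_1|\ge R-20\kappa>0.$$

Draw random $p_1,\dots,p_d\in\mathcal N$. With probability one, their Jacobian is nonsingular at every simple zero. Apply Theorem 4.3 and discard the points that are not common zeros of $\mathcal N$. The remaining list contains $\Sigma_1$. From it, greedily select points whose evaluations are linearly independent on $\Pi_m$, and stop if $R$ points are reached. The selected set $\Sigma'$ has at least $|\Sigma_1|$ points.

We now bound the number of false points. For $y\notin\Sigma$, choose affine functions $h_r$ with $h_r(z_r)=1$ and $h_r(y)=0$. Then $1-\sum_r\ell_rh_r\in\Pi_{m+1}$ vanishes on $\Sigma$ but not at $y$. A generic combination $g$ of such polynomials vanishes on $\Sigma$ and nowhere on $\Sigma'\setminus\Sigma$. The space $g\,\Pi_m\subseteq\Pi_a$ then vanishes on $\Sigma$ and takes arbitrary values on $\Sigma'\setminus\Sigma$. Hence the evaluations on $\Sigma_0\cup(\Sigma'\setminus\Sigma)$ are independent on $\Pi_a$. They all annihilate $\mathcal N$, so (4.3) gives $|\Sigma'\setminus\Sigma|\le13\kappa$.

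It follows that $|\Sigma'\cap\Sigma|\ge R-33\kappa$. We complete $\Sigma'$ to a set $\hat\Sigma$ of $R$ points by adding random points. Independence on $\Pi_m$ is preserved with probability one, because $\dim\Pi_m\ge R$. □

Write $\hat\Sigma=\{\hat z_1,\dots,\hat z_R\}$ and put

$$\hat c_r=P_3^{-1}(1,\hat z_r).\tag{4.4}$$

We renumber the terms in (1.1) so that $\hat z_r=z_r$, and hence $\hat c_r=c_r$, for all but at most $33\kappa$ indices.

## 5. Computation of the first two factor matrices

We keep the assumption $33\kappa<R$. Compute $\hat\ell_r\in\Pi_m$ with $\hat\ell_r(\hat z_p)=\delta_{rp}$, and let $\mathcal J$ be the space of polynomials in $\Pi_{2m}$ that vanish on $\hat\Sigma$. For $h\in\mathcal J$ we have $\operatorname{rank}\Phi(h)\le33\kappa$, and hence $\operatorname{rank}H(h)\le34\kappa$. Draw a random $h_1\in\mathcal J$ and put

$$V_1=\{v\in V:\ H(h_1)v=0\},\qquad W_1=\{w\in W:\ w^TH(h_1)=0\}.$$

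These spaces have codimension $O(\kappa)$. Define

$$G(v)=\big[H(\hat\ell_1)v,\ \dots,\ H(\hat\ell_R)v\big].$$

**Proposition 5.1.** *For a random $v\in V_1$, with probability one, there is a nonsingular diagonal matrix $D$ such that $G(v)\approx_{O(\kappa)}A_0D$.*

*Proof.* By a similarity transformation we may assume that $A_0=I$. Lemma 4.1(i), applied to $H-\Phi$, gives subspaces $W_2$ and $V_2$ of codimension at most $\kappa$ such that

$$w^T\big(H(f)-\Phi(f)\big)v'=0\qquad\text{for all }w\in W_2,\ v'\in V_2,\ f\in\Pi_n.\tag{5.1}$$

The matrix $\Gamma=[\hat\ell_p(z_r)]_{r,p}$ satisfies $\Gamma\approx_{33\kappa}I$. Note also that a subspace of $\mathbb C^R$ of codimension $b$ contains a vector with at most $b$ zero entries.

We first bound the rank of $G(v)$. Take $v'\in V_1\cap V_2$ with $O(\kappa)$ zero entries. By (5.1), the columns of $G(v')-\operatorname{diag}(v')\Gamma$ are annihilated by $W_2$, so this difference has rank at most $\kappa$. Thus $\operatorname{rank}G(v')\ge R-O(\kappa)$. The same bound holds for a random $v\in V_1$.

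Next, take $w\in W_1\cap W_2$ with $O(\kappa)$ zero entries, and let $G'$ have the rows $w^TH(\hat\ell_p)$. In the same way, (5.1) gives $G'\approx_\kappa\Gamma^T\operatorname{diag}(w)$. So $G'\approx_{O(\kappa)}D'$ for a nonsingular diagonal matrix $D'$. Moreover,

$$\big(G'G(v)\big)_{pr}=w^TH(\hat\ell_p\hat\ell_r)v+w^T\Delta(\hat\ell_p,\hat\ell_r)v.$$

For $p\ne r$ we have $\hat\ell_p\hat\ell_r\in\mathcal J$, so the first term vanishes by Lemma 4.1(i), applied to $H$ on $\mathcal J$. The second terms form a matrix of rank at most $6\kappa$ by Lemma 4.1(ii). Hence $G'G(v)\approx_{6\kappa}D''$ for a diagonal matrix $D''$, and

$$G(v)\approx_{O(\kappa)}D'^{-1}D''.$$

By the rank bound on $G(v)$, this diagonal matrix has $O(\kappa)$ zeros on its diagonal. Replacing them by ones gives $D$. □

Let $\hat A_0$ be a nonsingular completion of $G(v)$, and put

$$\hat A=\bar X_0P_2^TY_0^{-1}\hat A_0,\qquad \hat B^T=\hat A_0^{-1}P_1\bar X_0.\tag{5.2}$$

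The steps are collected in Algorithm 1.

> **Algorithm 1.** Error-correcting CPD. Input: $\mathcal X$, $R$ and $m$.
>
> 1. Compute $M_1,\dots,M_d$ as in section 2.
> 2. Compute the map $H$ of Proposition 3.2 with $n=6m+3$.
> 3. Compute $W$, $V$ and $\mathcal N$ from (4.1) and (4.2).
> 4. Compute $\hat\Sigma$ as in Proposition 4.4, and $\hat C$ from (4.4).
> 5. Compute $\hat A$ and $\hat B$ from (5.2).
>
> If a step fails or exceeds its operation bound, return arbitrary matrices of the right sizes.

**Theorem 5.2.** *There is an absolute constant $c$ with the following property. Let $\mathcal X$ satisfy (1.1)–(1.3), and put $t=cK^3ms$. Algorithm 1 uses $(I_1I_2)^{O(1)}(Km)^{O(K)}$ operations. With probability one, after a common permutation of the columns of $A,B,C$ and a rescaling that leaves the rank-1 terms unchanged,*

$$\operatorname{rank}(\hat A-A)\le t,\qquad \operatorname{rank}(\hat B-B)\le t,\qquad \#\{r:\ \hat c_r\ne c_r\}\le t.$$

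*Proof.* By (2.1), $R\le\dim\Pi_m\le L$, and $L=(dn)^d=(Km)^{O(K)}$. The operation count follows from Propositions 3.2 and 4.4, since the other steps are linear algebra of polynomial size.

Recall that $\kappa=O(K^3ms)$, and take $c$ so large that $t\ge33\kappa$. If $33\kappa\ge R$, every output satisfies the three bounds. Otherwise, the bound for $\hat C$ is Proposition 4.4. Up to errors of rank $O(\kappa)$, section 2 and Proposition 5.1 give

$$\bar X_0P_2^T\approx AB_0^T,\qquad P_1\bar X_0\approx A_0B^T,\qquad Y_0\approx A_0B_0^T,\qquad \hat A_0\approx A_0D.$$

Substitution in (5.2) yields $\hat A\approx_{O(\kappa)}AD$ and $\hat B\approx_{O(\kappa)}BD^{-1}$. Enlarging $c$ if necessary completes the proof. □

The probability refers only to the draws made by the algorithm. The matrices $A$, $B$ and $E_k$ may be chosen with full knowledge of $C$. For $s=0$ the exact CPD is returned.

If $I_1,I_2\ge R$, a QR factorization of $\hat A$ and a QL factorization of $\hat B$, as in [16], give an exact SGSD of the fitted tensor. Its slices differ from the $X_k$ by matrices of rank at most $3t+s$.

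**Corollary 5.3.** *Let $\mathcal X$ satisfy (1.1) and (1.2).*

(i) *If $C$ is in general position, the conclusions of Theorem 5.2 hold with*

$$t=cK^4R^{1/(K-1)}s,$$

*at a cost of $K^{O(K)}(I_1I_2R)^{O(1)}$ operations. In particular, at least $(1-\varepsilon)R$ columns of $C$ are found whenever*

$$s\le\frac{\varepsilon}{cK^4}\,R^{(K-2)/(K-1)}.$$

(ii) *Let $R\ge16$ and $K\ge K'=1+\lceil\ln R/\ln\ln R\rceil$. If the first $K'$ rows of $C$ form a matrix in general position, then those rows and the matrices $A$ and $B$ are recovered in the same sense with $t=O(s\ln^5R)$, in $(I_1I_2R)^{O(1)}$ operations.*

*Proof.* For (i), take $m=d(\nu-1)<dR^{1/d}$. For (ii), apply (i) to the first $K'$ slices, and note that $R^{1/(K'-1)}\le\ln R$ and $K'^{K'}=R^{O(1)}$. □

## 6. Optimality

We now show that, for fixed $K$, the error level in Corollary 5.3(i) and the number of wrong columns in Theorem 5.2 have the best possible order. The argument uses the classical fact that multiplication matrices in a monomial basis depend on the points only through their border columns, see [17].

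**Proposition 6.1.** *Let $A$ and $B$ have full column rank.*

(i) *Let $C$ and $C'$ be any two $K\times R$ matrices in general position, and let $s\ge\lceil R^{1/(K-1)}\rceil^{K-2}$. Then there are $A'$ and $B'$ of full column rank with*

$$AD_k(C)B^T\approx_sA'D_k(C')B'^T,\qquad k\in\{1,\dots,K\}.\tag{6.1}$$

(ii) *Let $R=\nu^d$, $m=d(\nu-1)$ and $1\le s\le\nu^{d-1}$. Let the columns of $C$ be the vectors $(y,1)$ with $y\in\{1,\dots,\nu\}^d$. Choose $s$ grid lines parallel to the first axis, and form $C'$ by replacing the points on each of them by any $\nu$ distinct points of the same line. Then $C$ and $C'$ satisfy (1.3), and (6.1) holds for some $A'$ and $B'$ of full column rank.*

*Proof.* Put $\Psi_k=D_k(C)D_K(C)^{-1}$ and $\Psi_k'=D_k(C')D_K(C')^{-1}$. It suffices to find a nonsingular $S$ with $\Psi_k\approx_sS\Psi_k'S^{-1}$ for $k\le d$. Indeed, (6.1) then holds with

$$A'=AS,\qquad B'^T=D_K(C')^{-1}S^{-1}D_K(C)B^T.$$

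For (i), let $U$ and $U'$ be the Vandermonde matrices (1.4). If $\alpha+e_k\in\Theta$, column $\alpha$ of $U^{-1}\Psi_kU$ is the unit vector with index $\alpha+e_k$. The same holds for $U'^{-1}\Psi_k'U'$. The set $\Theta$ meets at most $\nu^{d-1}$ lines parallel to the $k$th axis, each in an interval. So the two matrices differ in at most $\nu^{d-1}$ columns, and we take $S=UU'^{-1}$.

For (ii), products of $d$ univariate Lagrange polynomials of degree $\nu-1$ give (1.3) for both point sets. Let $S$ be block diagonal, with one block for each grid line parallel to the first axis. On an unchanged line take the identity. On a changed line take the matrix from (i) with $d=1$, which leaves an error of rank at most one in $\Psi_1$. For $k\ge2$, the matrices $\Psi_k=\Psi_k'$ are scalar on each block and commute with $S$. □

In case (i), the same data satisfy (1.1) and (1.2) for almost every $C'$. No method, whatever its cost, can then guarantee a single column. In case (ii), the data leave $s\nu>ms/d$ columns undetermined.

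## 7. Partial Hermitian symmetry and Nth-order tensors

Stacks of covariance matrices have the symmetry $B=A^*$. As observed in [16, section 8], the conjugate transposes then supply $K$ further slices. This remains useful in the presence of errors, which need not be Hermitian.

**Corollary 7.1.** *For almost every $C\in\mathbb C^{K\times R}$, the following holds for all tensors that satisfy (1.1) and (1.2) with $B=A^*$. Algorithm 1, applied to the $2K$ slices $X_k$ and $X_k^H$, achieves the bounds of Theorem 5.2 with*

$$t=O\big(K^4R^{1/(2K-1)}s\big),$$

*in $K^{O(K)}(I_1R)^{O(1)}$ operations.*

*Proof.* We have $X_k^H=AD_k(C^*)A^H+E_k^H$ and $\operatorname{rank}E_k^H\le s$. The enlarged tensor has the third factor matrix $[C^T,C^H]^T$. Its entries arise from the real and imaginary parts of $C$ by an invertible complex linear substitution. A nonzero polynomial in these entries therefore vanishes only on a set of measure zero. So $[C^T,C^H]^T$ is almost always in general position, and Corollary 5.3(i) applies. □

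Thus two complex slices with this symmetry tolerate errors of rank of order $R^{2/3}$. Without it, errors of rank one can be fatal.

For a tensor of order $N>3$, we may merge the modes into three groups, as in [16, section 9]. Theorem 5.2 applies whenever the resulting Khatri-Rao products and errors satisfy (1.2) and (1.3). Each correctly recovered column of the third factor matrix is then an exact Kronecker product and can be split into its factors.

## 8. Conclusion

We have shown that additional slices let a CPD withstand arbitrary low-rank errors and rank deficiencies, and that this protection can be used efficiently. For a fixed number $K\ge3$ of slices and a generic third factor matrix, the breakdown point has order $R^{(K-2)/(K-1)}$. A polynomial-time method reaches this order. It returns most columns of the third factor matrix exactly and the other two factor matrices up to errors of low rank.

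The results concern exact arithmetic, and the constants are large. We have not analyzed rounding errors or additional dense noise. We also leave open whether fewer columns can be lost for a generic third factor matrix when $s$ is far below the breakdown point.
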